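# On Dimension and Planarity in Metric Clustering to Minimize the Sum of Radii

Claude

*Autonomous unpublished manuscript*

**Abstract** The $k$-cover problem asks for $k$ balls of minimum total radius that cover an $n$-point metric. Gibson et al. proved it NP-hard in planar metrics, and in metrics whose doubling dimension is a sufficiently large constant. We show that it is NP-hard already in doubling dimension $\log_2 3$, and that in any smaller dimension it can be solved exactly in $n^{O(\log n)}$ time, whatever the aspect ratio $\Delta$. We also reduce $t$-Clique to planar instances with $\Delta=2^{O(t)}$. The exponent in the $n^{O(\log\Delta)}$ time bound for planar metrics therefore has optimal order, unless $t$-cliques in $\nu$-vertex graphs can be found in $f(t)\nu^{o(t)}$ time. Unless FPT = W[1], there is no exact algorithm polynomial in $n$ and $\Delta$, and no fully polynomial approximation scheme, even for metrics that are both planar and doubling.

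**Keywords** Clustering · Doubling dimension · Planar metric · Lower bound

## 1 Introduction

A clustering problem is specified by saying what a cluster costs. When clusters are served by transmitters, it is natural to charge each transmitter for its range, and this leads to the sum of radii. The objective has an unusual feature: many comparable balls in a small region can be merged at a profit. Optimal solutions are thus sparse at every scale, and hard instances must spread their difficulty over many scales. In this paper, we ask how simple a metric can be and still have room for this.

Let $(P,d)$ be a metric on $n$ points, and let $\Delta$ be its *aspect ratio*, the largest interpoint distance divided by the smallest. The ball $B(v,r)$, for $v\in P$ and $r\ge0$, consists of the points within distance $r$ of $v$. A *$\kappa$-cover* of $Q\subseteq P$ is a set $S$ of at most $\kappa$ balls whose union contains $Q$, and $\mathrm{cost}(S)$ is the sum of their radii. We study the *$k$-cover problem*:

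> Given $(P,d)$ and a positive integer $k$, find a $k$-cover of $P$ of least cost.

A metric is *planar* if it is the shortest path metric on the vertices of a weighted planar graph. We call it a *$(\lambda,q)$-metric* if every ball of radius $r$ can be covered by $\lambda$ balls of radius $r/q$. The metrics of *doubling dimension* at most $\rho$ are the $(\lfloor 2^\rho\rfloor,2)$-metrics.

Gibson, Kanade, Krohn, Pirwani and Varadarajan [10] gave a randomized exact algorithm with running time $n^{O(\log n\log\Delta)}$. They also proved NP-hardness for planar metrics, and for doubling dimension bounded by a large unspecified constant. Both reductions use exponential $\Delta$, and they asked whether time polynomial in $n$ and $\Delta$ is possible. In Euclidean spaces of fixed dimension the problem takes polynomial time, provided that costs can be compared efficiently [11].

Banerjee et al. [1] improved the running time to $n^{O(\rho\log\rho+\log\Delta)}$ in doubling dimension $\rho$. They later derived an $n^{\Omega(\log\Delta)}$ lower bound for constant $\rho$ from the Exponential Time Hypothesis [2]. Gadekar [8] proved W[2]-hardness in general metrics with parameter $k$. Grandoni, Gupta and Yadav [12] found a polynomial time approximation scheme, and Feng et al. [6] reduced its running time to $n^{O(\log(1/\epsilon))}$. The latter paper gives a matching lower bound under the $k$-Orthogonal Vectors Hypothesis, even for metrics close to tree metrics. To our knowledge, no earlier work locates the dimension at which NP-hardness begins, or proves hardness for planar metrics of polynomial aspect ratio.

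Planarity does help in one respect. The network coverage algorithm of Marx and Pilipczuk [16], with one object for each ball, solves planar instances in $n^{O(\sqrt k)}$ time rather than $n^{O(k)}$. Planar instances can also be solved in randomized $n^{O(\log\Delta)}$ time by running the algorithm of [10] with the partitions of [14], which cut $O(1)$ optimal balls in expectation; see also [1]. For graphs of treewidth $\mathrm{tw}$, Drexler et al. [4] achieve $n^{O(\mathrm{tw})}$ time.

### Our Results

Our first result locates the threshold. Fix integers $q\ge2$ and $\lambda$. On $(\lambda,q)$-metrics of arbitrary aspect ratio, the $k$-cover problem is

- solvable in polynomial time if $\lambda<q$;
- solvable in $n^{O(\log n)}$ time if $\lambda=q$;
- NP-hard if $\lambda>q$.

Taking $q=2$, the constant in [10] can be lowered to $\log_2 3$, which is the doubling dimension of equally spaced points on a line. It can be lowered no further unless all of NP has quasi-polynomial time algorithms. The reason is that when $\lambda\le q$, a few spare balls suffice to replace the largest ball at a noticeable saving. An optimal cover then cannot afford to spend many balls on a tiny region.

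Our second result is a reduction from $t$-Clique to planar instances in which $\log\Delta$, $\sqrt k$ and the treewidth are all $O(t)$. The planar problem is therefore W[1]-hard in these parameters combined. Moreover, improving the order of any of the three exponents above would give an $f(t)\nu^{o(t)}$ time algorithm for $t$-Clique. In particular, relative to Clique, the square root gained for $k$ cannot be gained for $\log\Delta$. The reductions of [10] use a new scale for each ball. We fit $\Theta(t^2)$ interacting balls into $O(t)$ scales by assigning radii along a nested dissection of a grid.

Our last result is that the planar instances can be made doubling, with polynomially bounded integer distances. Unless FPT = W[1], even this class has neither a polynomial time exact algorithm nor a fully polynomial approximation scheme. Feldmann and Marx [5] proved W[1]-hardness of $k$-center in planar doubling metrics, where merging balls is not an obstacle.

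Feng et al. [6] report that the Exponential Time Hypothesis has been refuted. We make no use of that hypothesis. All our hardness results are unconditional reductions from 3SAT or Clique.

Section 2 gives the algorithm for $\lambda\le q$, and Sect. 3 the hardness proof for $\lambda>q$. Sections 4 and 5 treat planar metrics and planar doubling metrics. Section 6 lists open questions.

## 2 Algorithm for Metrics of Low Dimension

Let $(P,d)$ be a $(\lambda,q)$-metric, where $q\ge 2$ and $\lambda\le q$ are fixed integers. We may assume $k<n$. Fix an optimal $k$-cover $S$. Each radius in $S$ is the distance from the center to some point, so the algorithm considers only these $n^2$ balls. Let $B^*$ be a ball of $S$ with the largest radius $r^*>0$. Put

$$
j=\begin{cases}1&\text{if }\lambda<q,\\ \lceil\log_q n\rceil&\text{if }\lambda=q,\end{cases}
\qquad L=(q-1)j,\qquad \delta=r^*/q^j .
$$

**Lemma 1** *The ball $B^*$ has an $(L+1)$-cover of cost at most $r^*-\delta$.*

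*Proof* If $\lambda<q$, use $q-1$ balls of radius $r^*/q$. Suppose $\lambda=q$, and let $A_0=B^*$. Given a set $A_i$ inside a ball of radius $r^*/q^i$, cover that ball by $q$ balls of radius $r^*/q^{i+1}$, and assign each point of $A_i$ to one that contains it. Let $A_{i+1}$ be the smallest of the $q$ classes, and keep the other $q-1$ balls. Since $|A_j|\le n/q^j\le1$, a ball of radius zero completes the cover. Its cost is $\sum_{i=1}^j(q-1)r^*/q^i=r^*-\delta$. □

Say that $S'\subseteq S$ *owns* $Q\subseteq P$ if $S'$ covers $Q$ and $S\setminus S'$ covers $P\setminus Q$. The next lemma is what removes the dependence on $\Delta$.

**Lemma 2** *If $S'$ owns a nonempty set $Q$, then $\mathrm{cost}(S')\le\mathrm{diam}(Q)$. If also $\mathrm{diam}(Q)<\delta$, then $|S'|\le L$.*

*Proof* Replacing $S'$ by one ball of radius $\mathrm{diam}(Q)$ centered in $Q$ gives another $k$-cover of $P$. This proves the first statement.

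If $\mathrm{diam}(Q)<\delta$, it follows that $B^*\notin S'$. Suppose $|S'|\ge L+1$. Make the same replacement, and also replace $B^*$ by the cover of Lemma 1. The number of balls does not grow, and the cost changes by at most $\mathrm{diam}(Q)-\delta<0$. This contradicts optimality. □

Larger sets are handled by the recursion of [10], with the usual net-based partition of a doubling metric [13]. Let $D=\mathrm{diam}(Q)>0$, and let $p_1,\dots,p_\tau$ be a maximal subset of $Q$ with pairwise distances greater than $D/8$. Since $q^4$ balls of radius $D/q^4\le D/16$ cover $Q$, we have $\tau\le q^4$.

For $\beta\in[D/8,D/4]$, put $p\in Q$ into $Q_i$ if $i$ is the first index with $d(p,p_i)\le\beta$. This partitions $Q$ into sets of diameter at most $D/2$. As $\beta$ varies, at most $q^4n+1$ partitions arise. A ball is *cut* if it meets two of the parts.

**Lemma 3** *If $\mathrm{cost}(S')\le D$, then one of these partitions cuts at most $16q^4$ balls of $S'$.*

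*Proof* Suppose a ball of radius $r$ is cut, and let $Q_i$ be the first part it meets. The ball has a point within distance $\beta$ of $p_i$ and a point farther than $\beta$. So $\beta$ lies in an interval of length at most $2r$ that depends only on the ball and on $i$. For uniformly random $\beta$, the expected number of cut balls is at most $2\tau\,\mathrm{cost}(S')/(D/8)\le16q^4$. □

### The Algorithm

The following procedure computes a $\kappa$-cover $\mathrm{best}(Q,\kappa)$ of $Q$ for each $0\le\kappa\le k$. An entry for which no cover is found has infinite cost.

**Algorithm 1** `Solve`$(Q)$

1. If $Q$ is empty, return the empty cover for every $\kappa$.
2. If $\mathrm{diam}(Q)<\delta$, return for every $\kappa$ the cheapest $\min(\kappa,L)$-cover, found by exhaustive search.
3. Otherwise, for each of the above partitions and each set $C$ of at most $16q^4$ balls:
   - let $Q_i'$ be the part of $Q_i$ not covered by $C$, and call `Solve`$(Q_i')$ for each $i$;
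   - form the covers $C\cup\bigcup_i\mathrm{best}(Q_i',\kappa_i)$ for all $0\le\kappa_1,\dots,\kappa_\tau\le k$.
4. Return for every $\kappa$ the cheapest cover formed that has at most $\kappa$ balls.

The main program tries every interpoint distance as $r^*$. It joins points at distance at most $r^*$ and calls `Solve` on each connected component. It then distributes the $k$ balls optimally among the components by the usual dynamic program, adding one component at a time. The cheapest cover over all trials is returned.

*Running Time* Each call makes $n^{O(1)}$ recursive calls on sets of at most half its diameter, and Step 2 takes $n^{O(L)}$ time. If $\lambda=q$, a component has diameter at most $nr^*$, while $\delta>r^*/(qn)$. The recursion depth and $L$ are then both $O(\log n)$, and the total time is $n^{O(\log n)}$.

If $\lambda<q$, we claim that each component has diameter at most $D=q^{2q}r^*$. Otherwise some walk with steps of length at most $r^*$ starts at a point $x$ and leaves $B(x,D)$. For every $s\in[0,D]$ it contains a point $z$ with $s-r^*\le d(x,z)\le s$. Now $B(x,D)$ is covered by $(q-1)^{2q}$ balls of radius $r^*$, and the points of each account for values of $s$ in an interval of length $3r^*$. Hence $3(q-1)^{2q}\ge q^{2q}$, which is false because $(1-1/q)^{2q}<e^{-2}$. So the depth and $L$ are constant, and the time is polynomial.

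*Correctness* Every finite entry is a valid cover, so it suffices to consider the trial with the correct $r^*$. We show by induction that if $S'$ owns $Q$, then $\mathrm{best}(Q,|S'|)$ costs at most $\mathrm{cost}(S')$. This is clear in Step 1, and follows from Lemma 2 in Step 2.

In Step 3, take the partition given by Lemmas 2 and 3. Let $C$ consist of the cut balls of $S'$, and let $S_i$ consist of the uncut balls of $S'$ that meet $Q_i$. The sets $C,S_1,\dots,S_\tau$ are disjoint, and $S_i$ owns $Q_i'$. By induction, the choice $\kappa_i=|S_i|$ gives the required cover.

Finally, each ball of $S$ lies in one component, and each component is owned by the balls that lie in it. The main program thus finds a $k$-cover of cost at most $\mathrm{cost}(S)$.

**Theorem 4** *Fix integers $q\ge2$ and $\lambda\le q$. An optimal $k$-cover of an $n$-point $(\lambda,q)$-metric can be computed deterministically in $n^{O(\log n)}$ time, and in polynomial time if $\lambda<q$. The number of arithmetic operations is bounded independently of the aspect ratio.*

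## 3 NP-Hardness with One More Ball

We now reduce 3SAT to the $k$-cover problem in $(q+1,q)$-metrics. As in [10], each variable has its own scale, and the center of its ball selects a literal. Our gadget is a hierarchically separated tree, whose branching makes splitting unprofitable. Ternary trees play a similar role in the online lower bounds of Fotakis and Koutris [7]. The formula is recorded in small perturbations of the distances, a device also used in [6].

Let $\Phi$ have variables $x_1,\dots,x_k$ and $m$ clauses. Let $h\ge2$ be the least integer with $(q+1)^{h-1}\ge\max(m,k+2)$. Let $Z$ be the set of strings of length $h$ over $q+1$ symbols, where two strings that first differ in position $i$ are at distance $q^{h-i}$. This is an ultrametric with minimum distance $1$ and diameter $q^{h-1}$.

A ball of $Z$ with radius in $[q^{i-1},q^i)$, where $1\le i\le h$, consists of $(q+1)^i$ strings with a common prefix. Grouping strings by the next symbol shows that every ball of radius $r$ in $Z$ is a union of at most $q+1$ sets of diameter at most $r/q$.

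Define
$$M_1=q^h,\qquad R_l=q^hM_l,\qquad M_{l+1}=2R_l.$$
By induction, $R_1+\dots+R_{l-1}<M_l$. Let $P_0$ consist of $m$ points of $Z$, identified with the clauses. For $l=1,\dots,k$, we form $P_l=P_{l-1}\cup W^l$ as follows.

The set $W^l$ consists of $q$ *blocks*, each a copy of $Z$ scaled by $M_l$. Points in different blocks are at distance $R_l$. Two points of $W^l$ are identified with the literals $x_l$ and $\overline{x_l}$, and the others are called *plain*. For $p\in W^l$, let $C_p\subseteq P_0$ be the set of clauses containing $p$; it is empty if $p$ is plain. For $y\in P_{l-1}$, put

$$d(p,y)=R_l+\min\{M_l,\ d(y,C_p)\},\tag{1}$$

where $d(y,\emptyset)=\infty$. The instance is $P=P_k$, with target cost $T=R_1+\dots+R_k$. The number of points and the bit length of the distances are polynomial.

**Lemma 5** *$(P,d)$ is a $(q+1,q)$-metric.*

*Proof* We first show by induction that $P_l$ is a metric of diameter at most $M_{l+1}$. This holds for $P_0$, and for $l\ge1$ the diameter bound follows from $R_l+M_l\le2R_l$.

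For $p,p'\in W^l$ and $y\in P_{l-1}$, the two distances to $y$ differ by at most $M_l\le d(p,p')$, and their sum exceeds $d(p,p')$. For $p\in W^l$ and $y,y'\in P_{l-1}$, the two distances to $p$ differ by at most $d(y,y')$, because (1) is 1-Lipschitz in $y$. Their sum exceeds $M_l\ge d(y,y')$. So the triangle inequality holds.

Now take a ball $B$ of radius $r$, and let $l$ be least with $B\subseteq P_l$. It is enough to cover $B$ by $q+1$ sets of diameter at most $r/q$. If $l=0$, then $B$ is contained in a ball of $Z$ of radius $r$. If $l\ge1$ and $r<R_l$, then $B$ is a ball of a single block. In both cases we use the property of $Z$ noted above. If $r\ge R_l$, we use $P_{l-1}$ and the $q$ blocks of $W^l$, each of which has diameter at most $R_l/q$. □

**Claim 6** *If at most $k$ balls centered in $W^l$ cover its plain points, then their cost is at least $R_l$.*

*Proof* We may assume all radii are less than $R_l$, so that each ball stays in one block. Fix a block and divide distances by $M_l$. It suffices to show that the balls in this block cost at least $q^{h-1}$, and we may assume each has radius less than $q^{h-1}$.

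A ball of radius less than 1 covers one point. The other balls therefore cover at least $(q+1)^h-k-2\ge q(q+1)^{h-1}$ points. For each of them, the ratio of its radius to its size is at least
$$\min_{1\le i\le h-1}\frac{q^{i-1}}{(q+1)^i}=\frac{q^{h-2}}{(q+1)^{h-1}}.$$
Multiplying the two bounds gives $q^{h-1}$. □

**Claim 7** *A $k$-cover of $P$ of cost at most $T$ consists of one ball of radius $R_l$ centered in $W^l$, for each $l$.*

*Proof* Let $S_l$ be the set of balls centered in $W^l$. Suppose some $S_i$ fails to cover the plain points of $W^i$, and take the largest such $i$. By Claim 6, $\mathrm{cost}(S_l)\ge R_l$ for $l>i$.

Let $y\in W^i$ be a plain point missed by $S_i$, and let $B$ be a ball of the cover that contains $y$. The point $y$ is at distance $R_i+M_i$ from every point of $P_{i-1}$, including every clause. If $B$ is centered in $P_{i-1}$, its radius is at least $R_i+M_i$. If $B\in S_l$ with $l>i$, then (1) and $M_l\ge R_i+M_i$ show that its radius is at least $R_l+R_i+M_i$. In either case the cover costs at least $\sum_{l\ge i}R_l+M_i>T$, a contradiction.

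Claim 6 thus applies to every $S_l$. Each is nonempty and costs at least $R_l$, and there are at most $k$ balls, of total cost at most $T$. □

Suppose $\Phi$ has a satisfying assignment. For each $l$, take the ball of radius $R_l$ centered at the true literal of $x_l$. It covers $W^l$ and the clauses containing that literal, so we obtain a $k$-cover of cost $T$.

Conversely, take a cover as in Claim 7. By (1), a ball $B(p,R_l)$ with $p\in W^l$ contains a clause only if $p$ is a literal of that clause. At most one literal of each variable is a center, and making these literals true satisfies $\Phi$.

Dropping the second term of (1) gives an ultrametric and changes distances by a factor of at most $1+q^{-h}$. The proofs remain valid if $h$ is increased, so we have the following.

**Theorem 8** *For every fixed integer $q\ge2$ and every fixed $\epsilon>0$, the $k$-cover problem is NP-hard on $(q+1,q)$-metrics that are within distortion $1+\epsilon$ of an ultrametric. In particular, it is NP-hard in doubling dimension $\log_23$.*

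## 4 The Planar Metric Case

We start from a constraint problem on the $t\times t$ grid graph $H$, with $t\ge2$. Each vertex $v$ is a variable with $N\ge2$ possible values. Each edge $e$ carries a nonempty set $S_e$ of permitted pairs of values. A *solution* is an assignment that gives a permitted pair to every edge.

Finding a $t$-clique in a $\nu$-vertex graph with at least one edge is such a problem, with $N=\nu^2$. This is Marx's grid tiling reduction [3, 15]. The value of cell $(i,j)$ is an ordered pair of vertices, required to be equal if $i=j$ and adjacent otherwise. Neighbors in a row must agree on the first vertex, and neighbors in a column on the second.

Color $H$ like a chessboard. Put $s_v=1$ for black $v$ and $s_v=N$ for white $v$, and rename the values of $v$ as $0,s_v,\dots,(N-1)s_v$. For values $a,b$ of two adjacent variables, $|a-b|<N^2$, and the difference $a-b$ determines both $a$ and $b$.

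Let $\Gamma$ be $H$ with every edge subdivided once. Its *nodes* are the vertices and edges of $H$. We let $k=3t^2-2t$ be their number. Call a set of nodes *linked* if it is connected once all pairs at distance at most 2 in $\Gamma$ are joined. A connected set is linked, and remains linked after one of its nodes is deleted. The following lemma uses nested dissection [9].

**Lemma 9** *One can compute integers $1\le w_g\le6^{16t}$, for the nodes $g$, such that every nonempty linked set $Y$ satisfies $\sum_{g\in Y}w_g\le\frac32\max_{g\in Y}w_g$.*

*Proof* Place $\Gamma$ in the lattice square $\{1,\dots,2t-1\}^2$ in the natural way. We arrange the lattice points in a rooted binary tree. Given a rectangle whose longer side has $s$ points, remove two adjacent lines across the middle of that side, or the whole rectangle if $s\le2$. Arrange the at most $2s$ removed points in a chain. Below its last point, hang the trees of the at most two remaining rectangles.

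Two rounds halve the longer side, so the depth is at most $8(2t-1)<16t$. Nodes on opposite sides of a removed strip are at distance at least 3. So if two nodes are at distance at most 2, one is an ancestor of the other. It follows that a member $g$ of $Y$ of least depth is an ancestor of all other members. Setting $w_g=6^{16t-\mathrm{depth}(g)}$ for all nodes, the weight of $Y$ is at most $w_g\sum_{i\ge0}(2/6)^i=\frac32w_g$. □

Put $U=2N^2$, $R_0=4kU$ and $R_g=R_0w_g$, and write $R(Y)=\sum_{g\in Y}R_g$. We build a weighted graph $G$ from three kinds of vertices.

(a) *Cores.* The core $K_v$ of a variable $v$ is a single *hub* $z_v$. The core $K_e$ of an edge $e=uv$, with $u$ black, has two hubs $z_{e,u},z_{e,v}$ and a vertex $c_{a,b}$ for each $(a,b)\in S_e$. Give these the *positions* $-U$, $U$ and $a-b$, respectively. Join each $c_{a,b}$ to both hubs, with lengths equal to the differences in position.

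(b) *Anchors.* Each node $g$ has $4k$ anchors, all joined to the same hub of $K_g$ by edges of length $R_g$.

(c) *Clients.* For each variable $v$ and incident edge $e$ there are clients $p_0,\dots,p_N$. For $0\le i<N$, join $z_v$ to $p_i$ with length $R_v+\deg(v)\,is_v$, and join $z_{e,v}$ to $p_{i+1}$ with length $R_e+U-2is_v$.

The target cost is
$$T=\sum_gR_g+2U|E(H)|<\sum_gR_g+R_0/2.$$

For use in Sect. 5, we also define a graph $G^+$ by adding paths to $G$:

- In each edge core, join the vertices $c_{a,b}$ in order of position, with lengths equal to the differences in position.
- Join the anchors of each node $g$ in a path with edges of length $R_g/k$.
- Join each sequence $p_1,\dots,p_{N-1}$ in a path with edges of length $4s_v$.

Both graphs are planar. Each added path has all its vertices joined to the same one or two hubs. A path with two hubs can be drawn across a thin region between them, and three such regions in series replace an edge of $H$. The anchors and the pendant clients $p_0,p_N$ are drawn beside their hubs.

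Call the edges leaving $K_g$ the *long edges of $g$*. Their lengths lie in $[R_g,R_g+2U]$. Deleting all long edges splits $G^+$ into *strands*: cores, anchor paths, client paths, and single clients. A strand that is not a core is attached only to one core, or to the cores of two adjacent nodes. Hence:

> (∗) For any family of paths with a common starting vertex, the nodes whose cores they visit form a connected (or empty) set in $\Gamma$.

The next two claims concern $G^+$. Say that $B(c,r)$ *captures* $g$ if $d(c,K_g)+R_g\le r$.

**Claim 10** *Suppose the set $X$ of nodes captured by $B(c,r)$ is nonempty. Then $r\ge R(X)$. Moreover, $r\ge R(X)+R_0/2$ unless $X=\{g\}$ and $c\in K_g$.*

*Proof* Take a shortest path from $c$ to each captured core. Any earlier core $K_{g'}$ on such a path is left by an edge of length at least $R_{g'}$, so $g'$ is also captured. By (∗), $X$ is connected.

Suppose $c$ is in no captured core, and let $g\in X$ maximize $R_g$. Entering $K_g$ takes a long edge of $g$. By Lemma 9, $r\ge2R_g\ge R(X)+R_g/2$.

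Suppose instead that $c\in K_g$ with $g\in X$. If $X=\{g\}$, then $r\ge R_g$. Otherwise $Y=X\setminus\{g\}$ is nonempty and linked; let $g'\in Y$ maximize $R_{g'}$. A path from $c$ to $K_{g'}$ uses a long edge of $g$ and a different long edge of $g'$. Thus $r\ge R_g+2R_{g'}\ge R_g+R(Y)+R_{g'}/2$. □

**Claim 11** *A $k$-cover of $G^+$ of cost at most $T$ consists of one ball $B_g$ for each node $g$, centered in $K_g$, with radius $r_g\in[R_g,R_g+R_0/2)$.*

*Proof* Suppose no ball of the cover captures $g$. If a ball contains an anchor of $g$, then a shortest path from its center to that anchor avoids the hub. So the ball is centered at an anchor of $g$, and if its radius is $r$, it contains at most $1+2kr/R_g$ of these anchors. It captures no other node, since it would then capture $g$ as well. At most $k$ such balls cover $4k$ anchors, so they cost at least $\frac32R_g\ge R_g+R_0/2$.

The groups of balls obtained for different uncaptured nodes are disjoint, and contain no ball that captures a node. Add their costs to the bounds of Claim 10 for the balls that capture a node. The total is at least $\sum_gR_g+R_0/2>T$, unless every node is captured by a ball that is centered in its core and captures nothing else. These $k$ balls form the whole cover. The bounds on the radii follow from $r_g\ge R_g$ and $\sum_g r_g\le T$. □

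Suppose the constraint problem has a solution $(a_v)$. In $G$, take the balls
$$B\bigl(z_v,\ R_v+\deg(v)a_v\bigr)\quad\text{and}\quad B\bigl(c_{a_u,a_v},\ R_e+2U-a_u-a_v\bigr)$$
for all variables $v$ and edges $e=uv$. Their radii sum to $T$. For either endpoint $v$ of $e$, the ball of $e$ reaches $z_{e,v}$ with $R_e+U-2a_v\ge R_e$ to spare. All cores and anchors are therefore covered. If $a_v=is_v$, the ball of $v$ covers $p_0,\dots,p_i$, and the ball of $e$ covers $p_{i+1},\dots,p_N$. So $G$ has a $k$-cover of cost $T$. Any cover of $G$ also covers $G^+$, with the same centers and radii.

Now suppose $G^+$ has a $k$-cover of cost at most $T$, and apply Claim 11. A path of length at most $r_g$ that starts in $K_g$ uses at most one long edge. So the clients of the pair $(v,e)$ can be covered only by $B_v$ and $B_e$. The client path gives these balls no shortcut, because consecutive long edges from either hub differ in length by at most $4s_v$.

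Let $a_v=is_v$ be the largest value of $v$ with
$$r_v\ge R_v+\deg(v)a_v.\tag{2}$$
For each edge $e$ at $v$, the ball $B_v$ misses $p_{i+1}$. So $B_e$ reaches $z_{e,v}$ with at least $R_e+U-2a_v$ to spare.

Let $e=uv$ with $u$ black, and let $\theta_e$ be the position of the center of $B_e$. Distances within a core equal differences in position, since leaving the core costs more than $2U$. Therefore
$$r_e-(U+\theta_e)\ge R_e+U-2a_u,\qquad r_e-(U-\theta_e)\ge R_e+U-2a_v.$$
Together these say that
$$r_e\ge R_e+2U-a_u-a_v+|\theta_e-(a_u-a_v)|.\tag{3}$$

Summing (2) and (3), the cover costs at least $T+\sum_e|\theta_e-(a_u-a_v)|$. Hence $\theta_e=a_u-a_v$ for every $e$. This is not the position of a hub, so the center of $B_e$ is some $c_{a,b}$ with $a-b=a_u-a_v$. Then $(a_u,a_v)=(a,b)\in S_e$, and $(a_v)$ is a solution. The reduction is thus correct for both $G$ and $G^+$.

It remains to bound the parameters. There are $O(t^4+t^2N^2)$ vertices. Let $V_g$ consist of $K_g$ and its neighbors. In either graph, $\mathrm{diam}(V_g)\le2R_g+6U\le3R_g$. The sets $V_g$ of adjacent nodes share a client, so for connected $Y$,
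$$\mathrm{diam}\Bigl(\bigcup_{g\in Y}V_g\Bigr)\le3R(Y)\le\tfrac92\max_{g\in Y}R_g.\tag{4}$$
In particular, both graphs have diameter at most $18kU6^{16t}$. Every edge of $G$ has length at least $U/2$, so $G$ has aspect ratio $2^{O(t)}$.

Each non-hub vertex of $G$ is adjacent only to hubs of one node or of two adjacent nodes. So $G$ has a path decomposition of width $O(t)$, in which each bag holds the hubs of two consecutive lattice rows and one other vertex.

**Theorem 12** *There is a polynomial time reduction from $t$-Clique to the $k$-cover problem in weighted planar graphs with $k<3t^2$, aspect ratio $\Delta=2^{O(t)}$, and treewidth $\mathrm{tw}=O(t)$. The planar problem is therefore W[1]-hard with parameter $k+\Delta+\mathrm{tw}$. If it can be solved in time*
$$f(k,\Delta,\mathrm{tw})\cdot n^{o(\sqrt k+\log\Delta+\mathrm{tw})}$$
*for some $f$, then $t$-Clique in $\nu$-vertex graphs can be solved in time $f'(t)\nu^{o(t)}$ for some $f'$.*

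## 5 The Planar Doubling Case

The paths added in $G^+$ make each gadget doubling, as the paths in [10, Sect. 5] do. Since many of our gadgets share a scale, we must also show that few of them lie close together. Lemma 9 provides this.

**Lemma 13** *The metric of $G^+$ has doubling dimension at most 11.*

*Proof* We cover $B=B(x,r)$ by at most $2^{11}$ sets of diameter at most $r/2$.

Each strand, measured along its own edges, is isometric to a subset of the line. These distances are at most twice the distances in $G^+$. Indeed, an anchor path of $g$ has length less than $4R_g$, and leaving it and returning costs at least $2R_g$. Every other strand has length at most $2U$, which is less than any long edge. So $B$ meets a strand within an interval of length $4r$, and 8 sets cover the intersection. Each $V_g$ is a union of at most 10 strands, so 80 sets cover $B\cap V_g$.

Let $X$ be the set of nodes whose cores meet $B$. Shortest paths from $x$ to points of $B$ stay in $B$. So $X$ is connected or empty by (∗), and $B$ is contained in the strand of $x$ together with $\bigcup_{g\in X}V_g$.

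Let $X'$ be $X$ without the node whose core contains $x$, if there is one. Then $X'$ is linked or empty, and $R_g\le r$ for each $g\in X'$. By Lemma 9, $R(X')\le\frac32r$. Call $g$ *heavy* if $R_g>r/9$. There are at most 13 heavy nodes in $X'$, and so at most 14 in $X$.

Since $\Gamma$ has maximum degree at most 4, deleting the heavy nodes from $X$ leaves at most 56 components. By (4), the union of the sets $V_g$ over one component has diameter at most $r/2$. In all we use at most $8+14\cdot80+56<2^{11}$ sets. □

The edge lengths of $G^+$ are positive integers. When $G^+$ is built from a Clique instance, it has $n\ge\nu^2$ vertices and diameter at most $2^{O(t)}\nu^4$. Add isolated vertices to the Clique instance, if necessary, so that $\nu\ge2^t$. The reduction is still a parameterized reduction, and all distances are now bounded by a fixed polynomial in $n$.

The optimum is an integer no larger than the diameter. A $(1+\epsilon)$-approximation therefore determines it as soon as $1/\epsilon$ exceeds the diameter.

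**Theorem 14** *There is a constant $c$ with the following property. Unless FPT = W[1], the $k$-cover problem has no polynomial time algorithm and no fully polynomial approximation scheme on planar metrics of doubling dimension at most 11 whose distances are integers at most $n^c$. An exact $n^{o(\log n)}$ time algorithm for these metrics would detect cliques of size $\lfloor\log_2\nu\rfloor$ in $\nu$-vertex graphs in $\nu^{o(\log\nu)}$ time.*

On these metrics, the algorithm of [1] takes $n^{O(\log n)}$ time.

## 6 Future Work

We have not determined whether the case $\lambda=q$, which includes doubling dimension 1, can be solved in polynomial time. Theorem 4 shows only that it is not NP-hard unless NP has quasi-polynomial time algorithms. The reduction of Sect. 3 does not preserve planarity, so the least dimension at which planar instances become hard is also open. Finally, the gap in Sect. 4 shrinks as $N$ grows. Our results therefore leave room for an approximation scheme for planar metrics with running time $f(\epsilon)n^{O(1)}$.
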